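# On the Optimal Termination of Regularization Methods for Ill-Posed Problems with Non-Attainable Data

Claude

*Autonomous unpublished manuscript*

For ill-posed linear least-squares problems with Hölder source conditions, we determine up to constants the accuracy that a deterministic method can guarantee if it stops after a given number of products with the operator and its adjoint. For each individual problem, this accuracy is governed by two residual norms. A conjugate gradient method attains it, and its error estimate extends to perturbed operators. It follows that, for non-attainable data, such methods cannot combine optimal rates and optimal cost for two different degrees of smoothness.

## 1. INTRODUCTION

Consider the equation
$$Tx=y, \tag{1.1}$$
where $T:X\to Y$ is a linear operator between real separable Hilbert spaces, $\|T\|\le1$, and $y\in R(T)+R(T)^\perp$. We seek the least-squares solution of minimal norm, $x^\dagger=T^\dagger y$. The data are called attainable if $y\in R(T)$. We do not assume this, since it fails as soon as the model is unable to reproduce the exact data.

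A *problem* consists of $T,y$ and approximations $T_h,y_\delta$ with
$$\|y-y_\delta\|\le\delta,\qquad \|T-T_h\|\le h,\qquad \|T_h\|\le1, \tag{1.2}$$
where $\delta>0$ and $0\le h\le1$ are known. For $\nu,\rho>0$ and $\eta\ge0$, let $\mathcal P(\nu,\rho,\eta)$ be the class of problems with
$$x^\dagger=(T^*T)^\nu w,\qquad\|w\|\le\rho,\qquad\|y-Tx^\dagger\|\le\eta. \tag{1.3}$$
For $h=0$, the optimal rate on this class is $\delta^{2\nu/(2\nu+1)}$.

Engl [5] obtained this rate for iterated Tikhonov regularization by choosing the parameter $\alpha$ so that the regularized solution satisfies
$$\|T^*(Tx_\alpha-y_\delta)\|^2=\delta^p\alpha^{-q}. \tag{1.4}$$
This rule is cheap and needs no attainability, but its exponents are tied to the assumed smoothness. The rules of Raus [16] and Gfrerer [7] need no knowledge of $\nu$, but require attainable data or the projection of $y_\delta$ onto $\overline{R(T)}$. The balancing principle [12] needs neither. However, it computes approximations down to the parameter suited to the roughest solution envisaged, however smooth $x^\dagger$ is.

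For attainable data, no compromise is necessary. Nemirovskii [13] showed that conjugate gradients with the discrepancy principle are order optimal for all $\nu$, also for perturbed operators. For $h=0$ they stop after $O(\delta^{-1/(2\nu+1)})$ steps, which is optimal in the worst case (cf. [10, 14]).

We ask what is possible without attainability. Let
$$\mathcal K_n=\operatorname{span}\{(T_h^*T_h)^kT_h^*y_\delta:0\le k<n\},$$
$$r_n=\min_{x\in\mathcal K_n}\|T_hx-y_\delta\|,\qquad g_n=\min_{x\in\mathcal K_n}\|T_h^*(T_hx-y_\delta)\|. \tag{1.5}$$
These residuals are minimized by LSQR [15] and LSMR [6], respectively, and both are known after $2n+1$ products with $T_h$ or $T_h^*$. Put
$$\omega_1(t)=\rho(t/\rho)^{\frac{2\nu}{2\nu+1}},\quad \omega_2(t)=\rho(t/\rho)^{\frac{\nu}{\nu+1}},\quad \varepsilon_n=\min\{\omega_1(r_n),\omega_2(g_n)\}. \tag{1.6}$$

In Section 2 we construct, from $2n$ products and without knowledge of $\nu,\rho,\eta$, an approximation with error
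$$O\big(\omega_1(\delta+h\rho)+\omega_2(h\eta)+\varepsilon_n\big).$$
For $h>0$, termination by the usual tests of LSQR makes it order optimal for all $\nu$. This extends Nemirovskii's error estimate to non-attainable data.

Our main result, Theorem 3.3, is a converse for every individual problem in $\mathcal P(\nu,\rho,\eta)$, with $h=0$ and $\delta\le\rho$. If a method stops within $2n$ products on all isometric copies of that problem, its worst-case error on $\mathcal P(\nu,3\rho,\eta)$ is at least of order $\omega_1(\delta)+\varepsilon_n$. Thus the residual of the discrepancy principle and the residual in (1.4) together contain, up to constants, all the information that can justify termination.

Section 4 derives the resulting trade-off between cost and accuracy. For fixed $\eta>0$, a method that is order optimal for smoothness $\nu$ needs of order $\delta^{-1/(2\nu+1)}$ products even on some problems with $x^\dagger=0$. A corresponding obstruction holds when Tikhonov systems may be solved. All lower bounds concern deterministic methods that learn about $T$ only through these operations. Arithmetic is exact throughout.

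Related obstructions are known under white noise. Blanchard, Hoffmann, and Reiß [2] limit the adaptivity of sequential spectral cut-off by hiding signal at high frequencies, and weighted residuals are studied in [3, 17]. For recent worst-case lower bounds for invertible systems, see [4]. Our proofs use the polynomial estimate of [13] in the interpolated form of Hucker and Reiß [11], a selection rule of the type introduced by Goldenshluger and Lepski [8], and the adversary technique of [14]. Gauss–Radau quadrature, familiar from error bounds for conjugate gradients [9], will serve to hide a component of the solution while preserving its smoothness.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu$ and may change from line to line.

## 2. CHOICE OF THE PARAMETER ALONG THE CONJUGATE GRADIENT PATH

Write $S=T_h$ and $A=S^*S$. Let $E_\gamma$ and $F_\gamma$ be the spectral projections of $A$ and $SS^*$ for $[0,\gamma)$. Let $\mu$ be the spectral measure of $y_\delta$ with respect to $SS^*$.

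Denote by $\Pi_n$ the polynomials of degree at most $n$ with $p(0)=1$. The elements of $\mathcal K_n$ are
$$x[p]=q(A)S^*y_\delta,\qquad q=(1-p)/\lambda,\quad p\in\Pi_n,$$
and $y_\delta-Sx[p]=p(SS^*)y_\delta$. For a finite measure $\sigma$ on $[0,1]$, put
$$\Lambda_n(\sigma)=\min_{p\in\Pi_n}\int p^2\,d\sigma .$$
Then $r_n^2=\Lambda_n(\mu)$ and $g_n^2=\Lambda_n(\lambda\mu)$.

The minimizer of least degree is an orthogonal polynomial for $\lambda\sigma$, with zeros in the convex hull of the support of $\lambda\sigma$. The minimizer for $\sigma|_{[\gamma,1]}$ therefore takes values in $[0,1]$ on $[0,\gamma]$. This gives
$$\Lambda_n(\sigma)\le\Lambda_n(\sigma|_{[\gamma,1]})+\sigma([0,\gamma)),\qquad r_n^2\le g_n^2/\gamma+\mu([0,\gamma)). \tag{2.1}$$

Let $p_k$ be the minimizer of least degree for $\Lambda_k(\mu)$, so that $x_k=x[p_k]$ are the conjugate gradient iterates. Put $\alpha_k=1/|p_k'(0)|$. Then $\alpha_k\le1$, unless $p_k=1$ and $\alpha_k=\infty$. The zeros of consecutive polynomials interlace, so $\alpha_k$ decreases strictly until the iteration becomes stationary.

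For each $\alpha\in[\alpha_n,\infty]$, the polygon with vertices $p_0,\dots,p_n$ thus contains exactly one polynomial $p^\alpha$ with derivative $-1/\alpha$ at $0$. Put $x^\alpha=x[p^\alpha]$ and, for $0<\gamma<\infty$,
$$\tau(\alpha,\gamma)^2=\frac1\gamma\int_{[\gamma,1]}(p^\alpha)^2\,d\mu,\qquad W(\gamma)^2=\frac1{\gamma^2}\int\lambda e^{-\lambda/\gamma}\,d\mu .$$

**Lemma 2.1.** *For any finite measure $\mu$ on $[0,1]$ and $\alpha\ge\alpha_n$,*
$$1-\lambda/\alpha\le p^\alpha(\lambda)\le1\qquad(0\le\lambda\le\alpha), \tag{2.2}$$
$$\tau(\alpha,\alpha)^2\le2W(\alpha)^2\qquad(\alpha<\infty), \tag{2.3}$$
$$\tau(\alpha_n,\gamma)^2\le\min\{r_n^2/\gamma,\ g_n^2/\gamma^2+6W(\gamma)^2\}\qquad(\gamma\le\alpha_n). \tag{2.4}$$

*Proof.* For $\alpha=\infty$, (2.2) is trivial. Otherwise $p:=p^\alpha=(1-t)p_{k-1}+tp_k$, with $0<t\le1$ and $\deg p_k=k$. If $t<1$, interlacing shows that $p$ has sign $(-1)^{i-1}$ at the $i$th zero of $p_k$, while its sign at $+\infty$ is $(-1)^k$. Hence, also for $t=1$, it has $k$ positive zeros $\theta_1<\dots<\theta_k$, and $\sum1/\theta_i=1/\alpha$. In particular $\alpha\le\theta_1$, and on $[0,\theta_1]$,
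$$\max\{0,1-\lambda/\alpha\}\le p(\lambda)\le\min\{1-\lambda/\theta_1,\ e^{-\lambda/\alpha}\}.$$
This proves (2.2).

The polynomial $\tilde p=p/(\theta_1-\lambda)$ has the same degree as $p_{k-1}$ and a leading coefficient of the same sign. By orthogonality,
$$\int p\tilde p\,\lambda\,d\mu=(1-t)\int p_{k-1}\tilde p\,\lambda\,d\mu\ge0.$$
Consequently,
$$\int_{\lambda>\theta_1}p^2d\mu\le\int_{\lambda>\theta_1}\frac{\lambda p^2}{\lambda-\theta_1}d\mu\le\int_{\lambda<\theta_1}\frac{\lambda p^2}{\theta_1-\lambda}d\mu\le\frac1\alpha\int\lambda e^{-\lambda/\alpha}d\mu .$$
On $[\alpha,\theta_1]$ we have $p^2\le(\lambda/\alpha)e^{-\lambda/\alpha}$, so (2.3) follows.

The first bound in (2.4) is immediate. For the second, (2.1) and (2.2) give
$$\int_{[\gamma,1]}p_n^2\,d\mu\le\frac{g_n^2}\gamma+\int_{[0,\gamma)}(1-p_n^2)\,d\mu\le\frac{g_n^2}\gamma+\frac2\gamma\int_{[0,\gamma)}\lambda\,d\mu .$$
The last integral is at most $3\gamma^2W(\gamma)^2$. ∎

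We now define the approximation. Consider the finite set
$$\mathcal G=\big\{\alpha\in\{\infty,\alpha_n,1,\tfrac12,\tfrac14,\dots\}:\ \alpha\ge\max\{\alpha_n,64h^2\}\big\}.$$
On $\mathcal G$ put
$$V(\alpha)=9\left(\frac{\delta+h\|x^\alpha\|}{\sqrt\alpha}+\frac{h\|y_\delta-Sx^\alpha\|}{\alpha}\right),\qquad V(\infty)=0,$$
$$\Psi(\alpha)=V(\alpha)+\max_{\gamma\in\mathcal G,\ \gamma\le\alpha}\big(\|x^\alpha-x^\gamma\|-V(\gamma)\big)_+ .$$
Choose a minimizer $\hat\alpha$ of $\Psi$ and set
$$\hat x_n=x^{\hat\alpha}. \tag{2.5}$$
No products are needed beyond the $2n$ used for $x_0,\dots,x_n$ and their residuals.

For the analysis, assume (1.3) and write
$$e(\alpha)=\|x^\alpha-x^\dagger\|,\qquad\delta_1=\delta+h\|x^\dagger\|,\qquad\eta_1=\|y-Tx^\dagger\|,$$
$$V_0(\gamma)=\frac{\delta_1}{\sqrt\gamma}+\frac{h\eta_1}\gamma,\qquad B(\gamma)=C_1\big(\rho\gamma^\nu+\omega_1(h\rho)\big).$$

**Lemma 2.2.** *For a suitable $C_1=C_1(\nu)$ we have $W\le B+V_0$. Moreover, for $\alpha\in\mathcal G$ and finite $\gamma\le\alpha$,*
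$$e(\alpha)+V(\alpha)\le C\big(B(\gamma)+V_0(\gamma)+\tau(\alpha,\gamma)\big), \tag{2.6}$$
$$e(\alpha)\le6B(\alpha)+V(\alpha)\qquad(\alpha<\infty). \tag{2.7}$$

*Proof.* If $f$ is Hölder continuous on $\mathbb R$ with exponent $s\in(0,1)$, then $\|f(H)-f(H')\|\le C_f\|H-H'\|^s$ for bounded self-adjoint $H,H'$ [1]. Apply this with $f(t)=\min\{|t|,1\}^{2\nu}$ and $s=2\nu/(2\nu+1)$ to the operator $(u,v)\mapsto(T^*v,Tu)$ and its counterpart for $S$. We obtain
$$\|x^\dagger-A^\nu w\|\le C\omega_1(h\rho).$$
For suitable $C_1$, both $\|E_\gamma x^\dagger\|$ and $\|\gamma^{-1}Ae^{-A/(2\gamma)}x^\dagger\|$ are therefore at most $B(\gamma)$.

The vector $d=y_\delta-Sx^\dagger$ is the sum of $y-Tx^\dagger$ and a vector of norm at most $\delta_1$. Since $T^*(y-Tx^\dagger)=0$, we have $\|S^*(y-Tx^\dagger)\|\le h\eta_1$. It follows that
$$W(\gamma)=\gamma^{-1}\|e^{-A/(2\gamma)}(Ax^\dagger+S^*d)\|\le B(\gamma)+V_0(\gamma),$$
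$$\|E_\gamma S^*d\|\le\gamma V_0(\gamma),\qquad\|(I-F_\gamma)d\|\le\sqrt\gamma\,V_0(\gamma),$$
$$\|F_\gamma y_\delta\|\le\sqrt\gamma\,\|E_\gamma x^\dagger\|+\delta_1+\eta_1. \tag{2.8}$$

With $p=p^\alpha$ and $q=(1-p)/\lambda$,
$$x^\alpha-x^\dagger=-p(A)x^\dagger+q(A)S^*d,\qquad S(x^\alpha-x^\dagger)=d-p(SS^*)y_\delta .$$
Use the first identity on $[0,\gamma)$, where $0\le p\le1$ and $0\le q\le1/\gamma$, and the second on $[\gamma,1]$. This yields
$$e(\alpha)\le B(\gamma)+2V_0(\gamma)+\tau(\alpha,\gamma). \tag{2.9}$$
Furthermore, $h\le\sqrt\alpha/8$, $\delta+h\|x^\alpha\|\le\delta_1+he(\alpha)$, and
$$\|y_\delta-Sx^\alpha\|\le\|F_\gamma y_\delta\|+\sqrt\gamma\,\tau(\alpha,\gamma).$$
Together with (2.8) and (2.9), these inequalities prove (2.6).

For finite $\alpha$, (2.3) and (2.9) give
$$e(\alpha)\le3B(\alpha)+4V_0(\alpha). \tag{2.10}$$
We also have $\delta_1\le\delta+h\|x^\alpha\|+he(\alpha)$ and
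$$\eta_1\le\|y-Tx^\alpha\|\le\|y_\delta-Sx^\alpha\|+\delta+h\|x^\alpha\|.$$
Hence $V_0(\alpha)\le(e(\alpha)+V(\alpha))/8$. Insertion into (2.10) proves (2.7). ∎

**Theorem 2.3.** *For all $\nu,\rho>0$, $\eta\ge0$, every problem in $\mathcal P(\nu,\rho,\eta)$, and every $n\ge0$,*
$$\|\hat x_n-x^\dagger\|\le C\big(\omega_1(\delta+h\rho)+\omega_2(h\eta)+\varepsilon_n\big). \tag{2.11}$$

*Proof.* By the definition of $\Psi$, we have $\|\hat x_n-x^\alpha\|\le\Psi(\hat\alpha)+\Psi(\alpha)\le2\Psi(\alpha)$ for all $\alpha\in\mathcal G$. With (2.7), this implies
$$\|\hat x_n-x^\dagger\|\le3e(\alpha)+2V(\alpha)+12\max_{\gamma\in\mathcal G,\ \gamma<\alpha}B(\gamma), \tag{2.12}$$
where an empty maximum is zero. Define $\beta$ by
$$\rho\beta^\nu=\max\{\omega_1(8\delta+8h\rho),\ \omega_2(h\eta),\ \varepsilon_n\}. \tag{2.13}$$
Then $B(2\beta)+V_0(\beta)\le C\rho\beta^\nu$. If $\beta\le1$, then also $\sqrt\beta\ge\beta^{\nu+1/2}\ge8h$. It suffices to bound (2.12) by $C\rho\beta^\nu$ for one $\alpha$.

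(i) If $\beta>1$, take $\alpha=\infty$. The bound is at most $3\rho+12B(1)\le C\rho$.

(ii) If $\alpha_n\le\beta\le1$, take $\alpha\in\mathcal G\cap[\beta,2\beta)$, and use (2.3) and (2.6) with $\gamma=\alpha$.

(iii) If $\beta\le1$ and $\beta<\alpha_n$, take $\alpha=\alpha_n=\min\mathcal G$. Since $\varepsilon_n\le\rho\beta^\nu$, we have $r_n\le\rho\beta^{\nu+1/2}$ or $g_n\le\rho\beta^{\nu+1}$. Thus (2.4) gives $\tau(\alpha_n,\beta)\le C\rho\beta^\nu$. Now use (2.6) with $\gamma=\beta$. ∎

The tests in the next result are those of Paige and Saunders [15].

**Corollary 2.4.** *Let $h>0$, and let $n$ be the first index with*
$$r_n\le\delta+h\|x_n\|\qquad\text{or}\qquad\|T_h^*(T_hx_n-y_\delta)\|\le hr_n .$$
*Then $n$ is finite, and whenever (1.3) holds,*
$$\|\hat x_n-x^\dagger\|\le C\big(\omega_1(\delta+h\rho)+\omega_2(h\eta)\big). \tag{2.14}$$

*Proof.* Since $x_k+S^*(y_\delta-Sx_k)\in\mathcal K_{k+1}$, we have $r_{k+1}^2\le r_k^2-\|S^*(y_\delta-Sx_k)\|^2$. While both tests fail, $r_k>\delta$ and $r_{k+1}^2\le(1-h^2)r_k^2$. Hence $n$ is finite.

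If the second test holds, then $g_n\le hr_n$. From (2.1) and (2.8) with $\gamma=2h^2$ we get $r_n\le C(\eta+\delta+h\rho)$. Thus $r_n\le C(\delta+h\rho)$ or $g_n\le Ch\eta$, and (2.11) gives (2.14).

If the first test holds, define $\beta$ by (2.13) with $\varepsilon_n$ omitted. Cases (i) and (ii) above are unchanged. In case (iii), either $x_n=0$, or (2.10) gives $e(\alpha_n)\le3B(1)+4V_0(\beta)\le C\rho$. So $r_n\le C(\delta+h\rho)$, and (2.11) applies again. ∎

*Remark 2.5.* For $\delta\le\rho$ and $h\eta\le\rho$, the order in (2.14) is optimal even if $T_h$ is completely known. Each of the following pairs of problems has common data $T_h,y_\delta$.

(a) Take $T=T_h=(\delta/\rho)^{1/(2\nu+1)}$ on $\mathbb R$, $y=\pm\delta$, and $y_\delta=0$. The solutions are $\pm\omega_1(\delta)$.

(b) Take $T_h=\operatorname{diag}(1,h^{1/(2\nu+1)})$ and $y=y_\delta=(\rho/2,0)$. Let $T$ be $T_h$ followed by a rotation through $\pm h$. The solutions differ by at least $\omega_1(h\rho)/2$.

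(c) Let $\lambda=(h\eta/\rho)^{1/(\nu+1)}$. If $\lambda\le h^2$, then $\omega_2(h\eta)\le\omega_1(h\rho)$. Otherwise take $T_h=(\sqrt{\lambda-h^2},0)^\top$, $T=(\sqrt{\lambda-h^2},\pm h)^\top$, and $y=y_\delta=(0,\eta)$. The solutions are $\pm\omega_2(h\eta)$.

## 3. A LOWER BOUND FOR EACH INDIVIDUAL PROBLEM

From now on, $h=0$. A *method* acts on problems with $X=Y=\ell^2$. It receives $y_\delta$, makes successive calls, and returns a vector. A call is either a *product* $Tu$ or $T^*v$, or a *solve* $(T^*T+\alpha I)^{-1}u$ with $\alpha>0$. The calls, the decision to stop, and the output are arbitrary functions of $y_\delta$ and the previous answers. The method may know $\delta,\nu,\rho,\eta$. Failure to stop counts as infinite error.

A *copy* of a problem is $(J_YTJ_X^*,J_Yy,J_Yy_\delta)$, where $J_X:X\to\ell^2$ and $J_Y:Y\to\ell^2$ are linear isometries. It has solution $J_Xx^\dagger$, belongs to the same classes, and has the same measure $\mu$. A lower bound for an individual problem must allow for copies, since a method could have the solution of one particular problem built in.

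**Lemma 3.1.** *Suppose that a method stops within $N$ calls on every copy of a given problem. Then one of these copies has the following property. Let $\hat x$ be the output on it, let $d$ be the number of products plus twice the number of solves, and let $Q(\lambda)=\prod(1+\lambda/\alpha^{(i)})$, taken over the parameters of the solves. If the measure $\mu'$ of a second problem satisfies*
$$\int\lambda^kQ^{-2}\,d\mu'=\int\lambda^kQ^{-2}\,d\mu\qquad(0\le k\le d), \tag{3.1}$$
*then the method also returns $\hat x$ on a copy of the second problem. If there are no solves and $d\le2n$, its error there is at least $\operatorname{dist}(x'^\dagger,\mathcal K_n')$.*

*Proof.* On $Z=X\oplus Y$, let $H(u,v)=(T^*v,Tu)$ and $b=(0,y_\delta)$. For a copy given by $J=J_X\oplus J_Y$, the $k$th call evaluates
$$\varphi_k(JHJ^*)z_k=J\varphi_k(H)J^*z_k+\varphi_k(0)(z_k-JJ^*z_k), \tag{3.2}$$
where $\varphi_k(t)$ is $t$ or $(t^2+\alpha)^{-1}$. Define $d_k,Q_k$ from the first $k$ calls, and put
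$$\mathcal F_k=\{P(t)/Q_k(t^2):\deg P\le d_k\},\qquad Z_k=\{f(H)b:f\in\mathcal F_k\}.$$
Both $\mathcal F_{k-1}$ and $\varphi_k\mathcal F_{k-1}$ lie in $\mathcal F_k$. Separating odd and even functions shows that $Z_k=(Z_k\cap X)\oplus(Z_k\cap Y)$.

We construct the isometry $J$ during the run, always respecting this splitting. Choose it arbitrarily on $Z_0$. At the $k$th call, extend it to $Z_k$ so that $Z_k\ominus Z_{k-1}$ is mapped orthogonally to $z_1,\dots,z_k$. All later extensions will also be orthogonal to $z_k$. Hence $J^*z_k$ lies in $Z_{k-1}$ and is already determined, and so is the answer (3.2). Each stage can be completed to a copy, so the method stops after $m\le N$ calls. Finally, map $Z\ominus Z_m$ orthogonally to all $z_k$ and to $(\hat x,0)$.

Since
$$\|f(H)b\|^2=\tfrac12\int\big(f(\sqrt\lambda)^2+f(-\sqrt\lambda)^2\big)\,d\mu,$$
condition (3.1) makes $\Theta:f(H')b'\mapsto f(H)b$ a well-defined isometry of $Z_m'$ onto $Z_m$. It respects the splitting, and $\Theta\varphi_k(H')=\varphi_k(H)\Theta$ on $Z'_{k-1}$.

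Put $J'=J\Theta$ on $Z_m'$, and map $Z'\ominus Z_m'$ orthogonally to all $z_k$ and to $(\hat x,0)$. Then $J'b'=Jb$ and $J'^*z_k=\Theta^{-1}J^*z_k$. By (3.2), all answers are unchanged, and so is the output.

Without solves and with $d\le2n$, we have $J_X'^*\hat x\in Z_m'\cap X'\subset\mathcal K_n'$. The last assertion follows from $\|\hat x-J_X'x'^\dagger\|\ge\|J_X'^*\hat x-x'^\dagger\|$. ∎

The next proposition is the central step. As long as both residuals are large, an unresolved component can be added without changing the observed moments, the noise level, or the smoothness index.

**Proposition 3.2.** *There is $K=K(\nu)\ge1$ with the following property. Let a problem in $\mathcal P(\nu,\rho,\eta)$ and $\beta>0$ be given, put $D=\rho\beta^{\nu+1/2}$, and assume*
$$\delta\le D,\qquad r_n\ge KD,\qquad g_n\ge KD\sqrt\beta. \tag{3.3}$$
*Then there is a problem in $\mathcal P(\nu,3\rho,\eta)$, with the same $\delta$, such that*
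$$\int\lambda^k\,d\mu'=\int\lambda^k\,d\mu\quad(0\le k\le2n),\qquad\operatorname{dist}(x'^\dagger,\mathcal K_n')\ge c\rho\beta^\nu .$$

*Proof. Step 1: separating the small eigenvalues.* Let $\gamma=2\beta$, $\mu_2=\mu|_{[\gamma,1]}$, $\kappa=1+2^{\nu+1/2}$, and $K^2=2\kappa^2+3$. By (1.2) and (1.3),
$$\mu((0,\gamma))\le\kappa^2D^2,\qquad\int\lambda^{-2\nu-1}d\mu_2\le(\rho+\delta\gamma^{-\nu-1/2})^2\le4\rho^2. \tag{3.4}$$
From (2.1) and (3.3),
$$G^2:=\Lambda_n(\lambda\mu_2)\ge g_n^2-2\beta\kappa^2D^2\ge2\beta D^2. \tag{3.5}$$
In particular, $\mu_2$ has more than $n$ support points.

Put $s=1$ if $\mu(\{0\})\ge D^2$, and $s=0$ otherwise. In the latter case, (2.1) also gives $\Lambda_n(\mu_2)\ge r_n^2-(\kappa^2+1)D^2\ge2D^2$. In both cases, $\sigma=\lambda^s\mu_2$ satisfies
$$\Lambda_n(\sigma)\ge2\beta^sD^2. \tag{3.6}$$

*Step 2: placing mass at $\beta$.* Let $\theta_i\in[\gamma,1]$ and $a_i>0$ be the nodes and weights of the $n$-point Gauss rule for $(\lambda-\beta)\sigma$. Write $[\theta]$ for the unit mass at $\theta$, and put
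$$\sigma_R=w_0[\beta]+\sum_{i=1}^nw_i[\theta_i],\qquad w_i=\frac{a_i}{\theta_i-\beta},\qquad w_0=\int d\sigma-\sum_{i=1}^nw_i .$$
Division by $\lambda-\beta$ shows that $\sigma_R$ and $\sigma$ agree on polynomials of degree at most $2n$. With $\ell=\prod(1-\lambda/\theta_i)$, we obtain $w_0\ell(\beta)^2=\int\ell^2d\sigma$. As $0<\ell(\beta)\le1$, this gives $w_0\ge\Lambda_n(\sigma)$.

By (3.6), $t:=\beta^sD^2/w_0\le1/2$. The measure
$$\mu_2'=(1-t)\mu_2+t\lambda^{-s}\sigma_R$$
has the same moments of orders $s,\dots,2n+s$ as $\mu_2$, and
$$\mu_2'\ge\tfrac12\mu_2+D^2[\beta]. \tag{3.7}$$

For $a\ge0$, all even derivatives of $\lambda^{-a-s}/(\lambda-\beta)$ are positive on $[\gamma,1]$, so the Gauss rule underestimates its integral. This means $\sum_{i\ge1}w_i\theta_i^{-a-s}\le\int\lambda^{-a}d\mu_2$, and hence
$$\int\lambda^{-a}\,d\mu_2'\le\int\lambda^{-a}\,d\mu_2+D^2\beta^{-a}. \tag{3.8}$$

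Let $\Delta=\int d\mu_2'-\int d\mu_2$. If $s=0$, then $\Delta=0$. If $s=1$, then $\Delta\le D^2\le\mu(\{0\})$ by (3.8). In this case also $\Delta\ge0$. Indeed, $P=(1-\lambda/\beta)\ell^2$ vanishes on the support of $\sigma_R$ and is nonpositive on that of $\sigma$, while $(1-P)/\lambda$ is a polynomial of degree $2n$. Therefore
$$\int\lambda^{-1}d\sigma_R=\int\frac{1-P}\lambda\,d\sigma\ge\int\lambda^{-1}d\sigma .$$
We can thus choose $\vartheta\in[0,1]$ with $\vartheta^2\mu(\{0\})=\mu(\{0\})-\Delta$.

*Step 3: the new problem.* Let $P_0,P_1$ be the spectral projections of $TT^*$ for $\{0\}$ and $(0,\gamma)$, and let $\tilde P_1$ be that of $T^*T$ for $(0,\gamma)$. Define
$$X'=\tilde P_1X\oplus L^2(\mu_2'),\qquad Y'=P_0Y\oplus P_1Y\oplus L^2(\mu_2'),$$
$$T'(u,f)=(0,Tu,\sqrt\lambda f),\qquad y'=(\vartheta P_0y,P_1y,1),\qquad y_\delta'=(\vartheta P_0y_\delta,P_1y_\delta,1).$$
The moments of orders $0,\dots,2n$ are unchanged, and $\|y'-y_\delta'\|\le\delta$. The solution is $x'^\dagger=(\tilde P_1x^\dagger,\lambda^{-1/2})$, and its residual has norm $\vartheta\|P_0y\|\le\eta$. By (3.4) and (3.8), its source element $(\tilde P_1w,\lambda^{-\nu-1/2})$ has squared norm at most $\rho^2+4\rho^2+\rho^2$. So the new problem belongs to $\mathcal P(\nu,3\rho,\eta)$.

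*Step 4: the distance from $\mathcal K_n'$.* Write $|f|_*^2=\int f^2\lambda^{-1}d\mu_2$. Note that $\rho\beta^\nu\le G/\beta$ by (3.5). We first find $\pi\in\Pi_n$ with
$$\pi(\beta)\ge\tfrac12,\qquad|\pi|_*\le CG/\beta. \tag{3.9}$$
Apply Lemma 2.1 to the measure $\mu_2$, and let $\pi$ be its polynomial $p^\alpha$ for $\alpha=\max\{\alpha_n,\gamma\}$. Then $\pi(\beta)\ge1/2$ by (2.2). If $\alpha=\alpha_n$, then $|\pi|_*^2\le\Lambda_n(\mu_2)/\gamma\le G^2/\gamma^2$. If $\alpha=\gamma$, then (2.3) and (3.4) give
$$|\pi|_*^2\le\frac2{\gamma^2}\int\lambda e^{-\lambda/\gamma}d\mu_2\le C\rho^2\beta^{2\nu}.$$
This proves (3.9).

Now let $p\in\Pi_n$ and write $\|x'[p]-x'^\dagger\|=\xi\rho\beta^\nu$. By (3.7),
$$\xi^2\rho^2\beta^{2\nu}\ge\int p^2\lambda^{-1}d\mu_2'\ge\tfrac12|p|_*^2+\rho^2\beta^{2\nu}p(\beta)^2 .$$
Thus $|p(\beta)|\le\xi$ and $|p|_*\le2\xi G/\beta$. The polynomial
$$u=\frac{p-\big(p(\beta)/\pi(\beta)\big)\pi}{1-\lambda/\beta}$$
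has degree less than $n$, and $u(0)\ge1-2\xi$. On $[\gamma,1]$ we have $|1-\lambda/\beta|\ge\lambda/(2\beta)$. The definition of $G$ and (3.9) now yield
$$(1-2\xi)G\le\Big(\int u^2\lambda\,d\mu_2\Big)^{1/2}\le2\beta\big(|p|_*+2\xi|\pi|_*\big)\le C\xi G .$$
Hence $\xi\ge c$. ∎

**Theorem 3.3.** *Let $h=0$ and $\delta\le\rho$, and fix any problem in $\mathcal P(\nu,\rho,\eta)$. Suppose that a method uses only products, and stops after at most $2n$ of them on every copy of this problem. Then its worst-case error on $\mathcal P(\nu,3\rho,\eta)$ is at least*
$$c\,\big(\omega_1(\delta)+\min\{\omega_1(r_n),\omega_2(g_n)\}\big), \tag{3.10}$$
*where $r_n,g_n$ are the residuals of the fixed problem.*

*Proof.* By Remark 2.5(a), the worst-case error is at least $\omega_1(\delta)$. We may therefore assume $\varepsilon_n\ge K\omega_1(\delta)$. Define $\beta$ by $\rho\beta^\nu=\varepsilon_n/K$. Then (3.3) holds. By Lemma 3.1 with $Q=1$, the method has error at least $c\rho\beta^\nu$ on a copy of the problem from Proposition 3.2. ∎

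*Remark 3.4.* Given a target accuracy $\varepsilon\ge\omega_1(\delta)$, stop at the first $n$ with $\varepsilon_n\le\varepsilon$ and return $\hat x_n$. Such an $n$ exists by Lemma 4.1 below. This takes $2n+1$ products and has error at most $C\varepsilon$ on $\mathcal P(\nu,3\rho,\eta)$.

Now consider any method using only products that guarantees error $c\varepsilon$ on that class. By Theorem 3.3 applied to $n-1$, it needs at least $2n-1$ products on some copy of each problem in $\mathcal P(\nu,\rho,\eta)$. Up to the constant in the accuracy, at most two products can be saved on any such problem.

## 4. THE COST OF UNKNOWN SMOOTHNESS

We first record the worst-case size of the two residuals. The argument is the classical one based on Chebyshev polynomials (cf. [10, 14]).

**Lemma 4.1.** *For $n\ge1$, every problem in $\mathcal P(\nu,\rho,\eta)$ satisfies*
$$r_n\le C(\eta+\delta+\rho n^{-2\nu-1}),\qquad g_n\le C(\delta/n+\rho n^{-2\nu-2}). \tag{4.1}$$
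*For some problem in the class, both reverse inequalities hold with $c$ in place of $C$.*

*Proof.* Put $j=\lceil2\nu+2\rceil$ and $k=\lfloor n/j\rfloor$. The formula
$$p(\sin^2\phi)=\left(\frac{\sin(2k+1)\phi}{(2k+1)\sin\phi}\right)^j$$
defines $p\in\Pi_n$ with $\lambda^s|p(\lambda)|\le(j/n)^{2s}$ on $[0,1]$ for $0\le s\le\nu+1$. This gives (4.1).

For the converse, let $a=(2n+1)^{-2}$, and let $\ell_i$ be the Lagrange polynomials for the nodes
$$t_i=a+(1-a)\sin^2\frac{i\pi}{2n}\qquad(0\le i\le n). \tag{4.2}$$
These are the extremal points of the Chebyshev polynomial of degree $n$ for $[a,1]$. The signs of $\ell_i(0)$ alternate, so $\sum|\ell_i(0)|$ equals the modulus of that polynomial at $0$. Hence
$$\sum|\ell_i(0)|\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^n=(1+1/n)^n<3 .$$
With $v_i=|\ell_i(0)|/3$, we get $\sum v_i\le1$ and, by the Cauchy–Schwarz inequality, $\sum v_ip(t_i)^2\ge1/9$ for all $p\in\Pi_n$.

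Take $X=\mathbb R^{n+1}$, $Y=\mathbb R\oplus X$, and
$$Tu=(0,(\sqrt{t_i}\,u_i)),\quad w=\rho(\sqrt{v_i}),\quad y=(\eta,0)+T(T^*T)^\nu w,\quad y_\delta=y+\delta(0,(\sqrt{v_i})).$$
Then $r_n^2\ge\eta^2+(\delta+\rho a^{\nu+1/2})^2/9$ and $g_n\ge(\delta\sqrt a+\rho a^{\nu+1})/3$. ∎

**Theorem 4.2.** *Let $h=0$, $\delta\le1/3$, $\eta\ge0$, and $0<\nu_1<\dots<\nu_L$. Let $n_1\ge\dots\ge n_L\ge1$ be integers. Consider the methods that use only products, and at most $2n_l+1$ of them on $\mathcal P_l=\mathcal P(\nu_l,1,\eta)$, for each $l$. Put*
$$\mathcal E_i=\delta^{\frac{2\nu_i}{2\nu_i+1}}+\max_{l\ge i}\min\left\{\big(\eta+\delta+n_l^{-2\nu_l-1}\big)^{\frac{2\nu_i}{2\nu_i+1}},\ \big(\delta/n_l+n_l^{-2\nu_l-2}\big)^{\frac{\nu_i}{\nu_i+1}}\right\}.$$
*Every such method has worst-case error at least $c\,\mathcal E_i$ on $\mathcal P_i$. One of them has error at most $C\mathcal E_i$ on $\mathcal P_i$ for all $i$ simultaneously. The constants depend only on $\nu_1,\dots,\nu_L$.*

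*Proof.* For $l\ge i$, take the extremal problem of Lemma 4.1 with $\nu=\nu_l$, $\rho=1/3$, and $n=n_l+1$. Its copies lie in $\mathcal P_l$ and in $\mathcal P(\nu_i,1/3,\eta)$. Theorem 3.3 gives the lower bound.

For the upper bound, go through $l=L,L-1,\dots,1$. At step $n_l$, stop and return $\hat x_{n_l}$ if (4.1) holds with $\nu=\nu_l$ and $\rho=1$. At $l=1$, stop in any case. On $\mathcal P_i$ this method passes one of the tests with $l\ge i$. It therefore respects the budgets, and Theorem 2.3 bounds its error by $C\mathcal E_i$. ∎

*Remark 4.3.* The smallest order of $n_l$ that permits the optimal rate on $\mathcal P_l$ is $\delta^{-1/(2\nu_l+1)}$. Choose these budgets. For $\eta=O(\delta)$, all the optimal rates are attained, in agreement with [13]. For fixed $\eta>0$, however, the best possible rate on $\mathcal P_i$ is
$$\delta^{\frac{\nu_i}{\nu_i+1}\cdot\frac{2\nu_L+2}{2\nu_L+1}},$$
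which is optimal only for $i=L$. This lower bound uses only the budget on $\mathcal P_L$. For example, optimal cost for $\nu=1$ reduces the rate for $\nu=1/2$ from $\delta^{1/2}$ to $\delta^{4/9}$, however much work is allowed on the remaining problems.

Finally, we admit solves. This includes iterated Tikhonov regularization of any order, with any parameter choice computed from the iterates and their residuals.

**Theorem 4.4.** *For all $\nu,C_0>0$ there is $C_2$ with the following property. Let $h=0$, $\eta\ge C_2\delta$, $N\ge1$, and $0<\alpha\le1$. Suppose that a method has error at most $C_0\delta^{2\nu/(2\nu+1)}$ on $\mathcal P(\nu,1,\eta)$. Suppose also that, on the problems of this class with $x^\dagger=0$, it makes at most $N$ calls and no solve with parameter below $\alpha$. Then*
$$\alpha\le C_2N^2\delta^{2/(2\nu+1)}. \tag{4.3}$$

*Proof.* Choose $K_0\ge1$ with $K_0^{2\nu/(2\nu+1)}>2C_0$. Put $D=K_0\delta$, $\beta=D^{2/(2\nu+1)}$, and $M=2N$. If $C_2$ is large enough and (4.3) fails, then
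$$D\le\eta,\qquad132K_0^2M^2\beta\le\alpha. \tag{4.4}$$

Take $t_i,v_i$ from Lemma 4.1 with $n=M$. Since $t_i\ge(i/M)^2$ and $t_0\ge1/(9M^2)$, we have $\sum1/t_i\le11M^2$. We use the variable $z=\lambda/(\alpha+\lambda)$. Let $\lambda_i\le\alpha$ correspond to $z_i=t_i/2$, and let $\zeta$ correspond to $\beta$. Now let $\ell_i$ be the Lagrange polynomials for the $z_i$. We still have $|\ell_i(0)|=3v_i$.

Consider the problem
$$Tu=(0,(\sqrt{\lambda_i}\,u_i)),\qquad y=(D,0),\qquad y_\delta=\big(D,(\delta\sqrt{v_i/2})\big),$$
whose solution is $0$. Lemma 3.1 provides $Q$ and $d\le M$. In the variable $z$,
$$1+\frac\lambda{\alpha^{(i)}}=\frac{1-(1-\alpha/\alpha^{(i)})z}{1-z}.$$
Thus $\Omega=(1-z)^MQ^2$ is a product of $M$ factors $1-\kappa z$ with $0\le\kappa\le1$. For $f=\lambda^kQ^{-2}$ with $k\le M$, the function $\Omega f=\alpha^kz^k(1-z)^{M-k}$ is a polynomial of degree at most $M$. Interpolating it gives
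$$f(0)-f(\beta)=\sum c_if(\lambda_i),\qquad c_i=\Omega(z_i)\left(\ell_i(0)-\frac{\ell_i(\zeta)}{\Omega(\zeta)}\right). \tag{4.5}$$

Here $0<\Omega(z_i)\le1$, $1-M\zeta\le\Omega(\zeta)\le1$, and
$$1-22M^2\zeta\le\frac{\ell_i(\zeta)}{\ell_i(0)}=\prod_{j\ne i}\Big(1-\frac\zeta{z_j}\Big)\le1 .$$
Therefore $|c_i|\le66M^2\zeta v_i$. Since $\zeta\le\beta/\alpha$, (4.4) gives $D^2|c_i|\le\delta^2v_i/2$. It follows that
$$T'=\operatorname{diag}\big(\sqrt\beta,(\sqrt{\lambda_i})\big),\qquad y'=(D,0),\qquad y_\delta'=\Big(D,\big(\sqrt{\delta^2v_i/2+D^2c_i}\big)\Big)$$
defines a problem in $\mathcal P(\nu,1,0)$.

By (4.5), this problem satisfies (3.1). The method thus returns the same vector on copies of both problems. But the first solution is $0$, and the second has norm $\beta^\nu>2C_0\delta^{2\nu/(2\nu+1)}$. This contradicts the assumed error bound. ∎

*Remark 4.5.* For methods without solves, take $\alpha=1$. Then (4.3) requires $N\ge C_2^{-1/2}\delta^{-1/(2\nu+1)}$ already on problems with $x^\dagger=0$. By Theorem 2.3 and Lemma 4.1, this order of cost suffices for the whole class.

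If instead $N$ grows at most like a power of $\log(1/\delta)$, the method must try parameters as small as $\delta^{2/(2\nu+1)}$, up to logarithmic factors, even on some problems with $x^\dagger=0$. For attainable data, the discrepancy principle stops on such problems at once. For non-attainable data, the descent to the smallest relevant parameter, as in the balancing principle, cannot be avoided by any such method that is order optimal on the whole class.
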